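# Singular Value Thresholding in a Triply Logarithmic Number of Matrix Inversions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai and Osher computed singular value thresholding (SVT) without the singular value decomposition (SVD) by a Newton iteration. When no gap is assumed between the threshold and the singular values, their theorem gives accuracy $\epsilon$ after $O(\log(1/\epsilon))$ matrix inversions. Zolotarev iterations reduce this to $O(\log\log(1/\epsilon))$, which is optimal among rational matrix iterations. We show that $O(\min\{\log\log\log(1/\epsilon),\ \log\log n\})$ inversions of order $n$ suffice, with $O(n^2)$ scalar operations per inversion and a small amount of polynomial arithmetic. The bound holds in exact arithmetic and does not depend on the gap, the rank or the condition number. No singular value or vector is computed. The main tool packs many long matrix products into one triangular inversion.

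## 1 Introduction

Let $Y\in\mathbb R^{m\times n}$, $m\ge n$, have the SVD $Y=U\,\mathrm{diag}(\sigma_i)V^T$, and let $\tau>0$. The SVT of $Y$ and the projection of $Y$ onto the 2-norm ball of radius $\tau$ are

$$\mathcal D_\tau(Y)=U\,\mathrm{diag}\big((\sigma_i-\tau)_+\big)V^T,\qquad \mathcal P_\tau(Y)=Y-\mathcal D_\tau(Y).$$

The map $\mathcal D_\tau$ is the proximal operator of the nuclear norm, and many methods for low-rank matrix recovery evaluate it in every iteration [6].

Cai and Osher [7] avoid the SVD by computing the polar decomposition $Y=WZ$ and then applying Newton's method to find $P=\mathcal P_\tau(Z)$. Their main result [7, Theorem 2] states that the iterates, started at $P_0=0$, satisfy

$$\|P_{k+1}-P\|_2\le\min\Big\{\|(Z-\tau I)^{-1}\|_2\,\|P_k-P\|_2^2,\ \tfrac12\|P_k-P\|_2\Big\},$$

where the first term is omitted if $Z-\tau I$ is singular. Without a gap at $\tau$, the guaranteed error is thus $\tau2^{-k}$. They measure cost by the number of dense operations and neglect work of order $n^2$. We use the same accounting. A *step* is one inversion of an $n\times n$ matrix together with $O(n^2)$ scalar operations. A matrix product or a linear solve costs $O(1)$ steps.

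Three lines of work bear on the number of steps.

- Polynomial iterations [2] have been applied to SVT by Becker [3] and to the projection onto the semidefinite cone by Kang et al. [12]. They suit current hardware, but their gap-free step count is still of order $\log(1/\epsilon)$.

- Scaled Newton and Zolotarev iterations [5, 14] need far fewer steps. The closest result is due to Gawlik and Nakatsukasa [9], who approximate $\sqrt x$ on $[0,1]$, and hence $|x|$ on $[-1,1]$, with $2\log_2\log(1/\epsilon)+O(1)$ iterations. This gives $\mathcal P_\tau(Z)$ in $O(\log\log(1/\epsilon))$ steps. By the lower bounds of Newman [16] and Stahl [19], no rational iteration in $Z$ improves this order (see Section 3).

- Keller-Gehrig [13] builds a Krylov basis with $O(\log n)$ products. For a generic matrix, functions can then be evaluated through the companion form, as in Giesbrecht [10]. This takes $O(\log n)$ steps at any accuracy.

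We replace the better of the last two bounds by its logarithm. Theorem 2 computes $\mathcal P_\tau(Z)$ with error $\epsilon\tau$, and $\mathcal D_\tau(Y)$ with error $\epsilon\|Y\|_2$, in

$$O\big(\min\{\log\log\log(1/\epsilon),\ \log\log n\}\big)\tag{1}$$

steps. For the projection, the gap-free guarantees compare as follows.

| Method | Error after $k$ steps, divided by $\tau$ |
|---|---|
| Newton iteration [7] | $2^{-\Omega(k)}$ |
| Zolotarev iteration [9, 14] | $2^{-2^{\Omega(k)}}$ |
| This paper | $2^{-2^{2^{\Omega(k)}}}$ |

The algorithm has three parts.

1. Choose a scalar iteration of length $s=O(\log\log(1/\epsilon))$ that approximates the thresholding function.
2. Build a block Krylov sequence of length about $2^s$ for a slightly perturbed matrix. Each stage takes $O(1)$ steps and raises the length from $d$ to about $d^{10/9}$, so $O(\log s)$ stages suffice.
3. Read off the result of the whole iteration from this sequence.

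The new part is the second one, where repeated squaring would only double the length. It combines two known ideas. The first is the description of Krylov sequences by matrix fractions, which we take from Neiger, Pernet and Villard [15]; see also Storjohann [20]. The second is a layered graph with many edge-disjoint unique paths. Such graphs go back to Behrend [4] and Ruzsa and Szemerédi [17], and for long paths to Alon [1] and Hesse [11]. Related embeddings of independent products in matrix products appear in [21, 22]. We are not aware of an earlier use of these graphs to shorten a matrix iteration.

Our result concerns the number of dense operations in exact arithmetic. The total operation count is a different measure. For example, [15] computes Krylov matrices in $O(n^\omega)$ operations, and [18] diagonalizes Hermitian matrices in $O(n^\omega\log n+n^2\,\mathrm{polylog}(n/\epsilon))$ operations, where $\omega>2$ is a feasible exponent for matrix multiplication. Those algorithms use long chains of dependent small products and do not give (1).

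Section 2 develops the algorithm, first for scalars and then for matrices. Section 3 shows that rational iterations cannot match it. Section 4 discusses its limitations.

## 2 Algorithms

We fix the cost model in Section 2.1, construct the scalar approximations in Section 2.2, and apply them to matrices in Section 2.3. Logarithms are to base two, and $n\ge4$.

### 2.1 Cost model and reformulation of $\mathcal D_\tau(Y)$

The scalar operations on data are $+,-,\times,/$ and copying. Data are never rounded or compared, so nothing can be extracted from the digits of a long number. If the inversion routine receives a singular matrix, it reports a *breakdown*.

We use standard bounds for real polynomials of degree at most $N$ [8, Chapters 8–10]. Multiplication, and division with remainder by a monic polynomial, take $O(N\log^2N)$ scalar operations. Evaluation and interpolation at $N+1$ distinct points take $O(N\log^3N)$.

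**Lemma 1.** *For a fixed $C$, a product or an inverse of matrices with dimensions at most $Cn$ can be computed in $O(1)$ steps. The inversion breaks down exactly when the matrix is singular.*

*Proof.* For blocks $F,G$ of order $\lfloor n/3\rfloor$, the upper right block of

$$\begin{bmatrix}I&-F&0\\0&I&-G\\0&0&I\end{bmatrix}^{-1}$$

is $FG$. Padding with an identity makes the order $n$. A larger product splits into $O(1)$ such products.

For an inverse, write $M^{-1}=(M^TM)^{-1}M^T$ and apply block Gauss–Jordan elimination to $M^TM$ with $O(1)$ diagonal blocks of order at most $n$. If $M$ is invertible, every pivot block is positive definite. Otherwise some pivot block is singular. □

For $z\ge0$ put

$$\rho(z)=\min\{z,\tau\},\qquad \phi(z)=\frac{\tau}{\max\{\sqrt z,\tau\}}.$$

For symmetric nonnegative definite $Z$ and arbitrary $Y$, the definitions give

$$\mathcal P_\tau(Z)=\rho(Z),\qquad \mathcal D_\tau(Y)=Y-Y\phi(Y^TY).\tag{2}$$

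The second formula makes a polar decomposition unnecessary.

The functions $\rho$ and $\phi$ have Lipschitz constants $1$ and $1/(2\tau^2)$. If $f$ has Lipschitz constant $L$ on $[0,\infty)$ and $A,A'$ are symmetric nonnegative definite, then

$$\|f(A)-f(A')\|_F\le L\|A-A'\|_F.\tag{3}$$

Indeed, in terms of orthonormal eigenpairs $(\lambda_i,u_i)$ and $(\lambda'_j,u'_j)$, the square of the left side is $\sum_{i,j}(f(\lambda_i)-f(\lambda_j'))^2(u_i^Tu_j')^2$. The same formula with $f(z)=z$ gives $\|A-A'\|_F^2$.

### 2.2 Algorithm for scalars

A *program of length $s$* is a sequence of $s$ arithmetic operations whose operands are a variable $z$, real constants or earlier results. It is *defined* at a point if no divisor vanishes there.

We approximate $\rho$ and $\phi$ by short programs. The construction is a simplified form of the scaled Newton iteration in [5, 9]. Fix an integer $t\ge1$ and let $\delta=2^{-2^t}$. Put $\mu_j=2^{-2^{t-1-j}}$ for $0\le j<t$ and $\mu_j=1$ for $t\le j<2t$. For $v\ge0$ define

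$$g_0=1,\qquad g_{j+1}=\frac{2\mu_jg_j}{\mu_j^2+vg_j^2},\qquad h(v)=vg_{2t}.$$

All divisors are positive.

**Lemma 2.** *For $0\le v\le1$ we have $0\le\sqrt v-h(v)\le\delta$.*

*Proof.* The numbers $y_j=\sqrt v\,g_j$ satisfy $y_{j+1}=2\mu_jy_j/(\mu_j^2+y_j^2)$, so they lie in $[0,1]$. Since $h(v)=\sqrt v\,y_{2t}$, the claim is clear if $\sqrt v<\delta$.

Otherwise $y_0\ge\delta=\mu_0^2$. If $j<t$ and $\mu_j^2\le y_j\le1$, then

$$\frac1{y_{j+1}}=\frac12\Big(\frac{\mu_j}{y_j}+\frac{y_j}{\mu_j}\Big)\le\frac1{\mu_j}.$$

As $\mu_j=\mu_{j+1}^2$ for $j\le t-2$, induction gives $y_t\ge\mu_{t-1}=1/2$. Each of the remaining $t$ iterations squares $(1-y_j)/(1+y_j)$. Hence $1-y_{2t}\le2\cdot3^{-2^t}\le\delta$. □

Now set

$$\psi(x)=\frac{2+x-h(x^2)}{2-x+h(x^2)},\qquad \hat\rho(z)=\tau\,\psi\Big(\frac{z-\tau}{z+\tau}\Big),\qquad \hat\phi(z)=2h\Big(\frac14\psi\Big(\frac{\tau^2-z}{\tau^2+z}\Big)\Big).$$

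**Lemma 3.** *The functions $\hat\rho$ and $\hat\phi$ are computed by programs of length $O(t)$ that are defined on $[0,\infty)$. On this half-line,*

$$|\hat\rho-\rho|\le2\delta\tau,\qquad |\hat\phi-\phi|\le3\sqrt\delta.$$

*Proof.* Let $x\in[-1,1]$, $y=\min\{x,0\}$ and $\hat y=(x-h(x^2))/2$. Lemma 2 gives $y\le\hat y\le y+\delta/2\le1/8$. So $\psi(x)=(1+\hat y)/(1-\hat y)$ has a positive divisor. The derivative of $u\mapsto(1+u)/(1-u)$ lies in $[0,4]$ on $[-1,1/8]$, and therefore

$$0\le\psi(x)-\frac{1+y}{1-y}\le2\delta.$$

For $x=(z-\tau)/(z+\tau)$ the fraction equals $\rho(z)/\tau$, which proves the first bound.

For $x=(\tau^2-z)/(\tau^2+z)$ it equals $\phi(z)^2$. Then $\psi(x)/4\in[0,1]$, and Lemma 2 yields

$$|\hat\phi(z)-\phi(z)|\le2\delta+\big|\sqrt{\psi(x)}-\phi(z)\big|\le2\delta+\sqrt{2\delta}\le3\sqrt\delta.$$

Each program evaluates $h$ at most twice, so its length is $O(t)$. □

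### 2.3 Algorithm for matrices

Running a program of length $s$ on a matrix, one operation at a time, takes $O(s)$ steps. We obtain the same matrix in $O(\log s)$ steps. Up to and including Theorem 1, we assume that $n$ is a power of two.

Let $J$ be the $n\times n$ tridiagonal matrix with diagonal entries $2$ and adjacent entries $1$. It is positive definite. Put $w_i=J^ie_1$ for $0\le i<n$. These integer vectors take $O(n^2)$ operations to compute, and $[w_0,\dots,w_{n-1}]$ is unit upper triangular.

For $A\in\mathbb R^{n\times n}$ and a power of two $d\le n$, define

$$W_d=[w_0,w_d,w_{2d},\dots,w_{n-d}]\in\mathbb R^{n\times n/d},$$

$$K_d(A)=[W_d,AW_d,\dots,A^{d-1}W_d],\qquad \mathcal K_d(A)=[W_d,AW_d,\dots,A^{2d-1}W_d].$$

For every $d$, the matrix $\mathcal K_d(A)$ is $n\times2n$ and $K_d(A)$ is its left half. We call $A$ *regular* if $K_d(A)$ is invertible for $d=1,2,4,\dots,n$. An arbitrarily small perturbation makes any matrix regular.

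**Lemma 4.** *For every $A_0\in\mathbb R^{n\times n}$, the matrix $A_0+\eta J$ is regular for all but fewer than $n^2$ real values of $\eta$. If $\Delta A_0$ is an integer matrix for some $\Delta>0$, then $A_0+\eta J$ is regular for $\eta=1/(\nu\Delta)$ and every integer $\nu\ge2$.*

*Proof.* The block $(A_0+\eta J)^jW_d$ is a polynomial in $\eta$ with leading term $\eta^jJ^jW_d$. The columns of $K_d(J)$ are $w_0,\dots,w_{n-1}$ in some order. Hence $\det K_d(A_0+\eta J)$ has degree $n(d-1)/2$ and leading coefficient $\pm1$. These degrees add up to less than $n^2$.

In the second case, $\det K_d(\Delta A_0+yJ)$ is an integer polynomial in $y$ with leading coefficient $\pm1$. Its rational roots are integers, so $1/\nu$ is not a root. Dividing the matrix by $\Delta$ only rescales the columns of $K_d$. □

The complete method is as follows. Lines (3) and (4) are explained in the next three subsections.

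> **Algorithm 1: Projection and SVT.**
> **Input:** $Z$ or $Y$, a threshold $\tau$, an accuracy $\epsilon$, and a number $\eta>0$.
>
> (1) Set $t=\lceil\log(2\log(6/\epsilon))\rceil$. For the projection take $A_0=Z$ and $f=\hat\rho$. For the SVT take $A_0=Y^TY$ and $f=\hat\phi$. Let $s$ be the length of the program for $f$.
>
> (2) Pad $A_0$ with zeros to the least power of two $\bar n\ge n$. Set $A=A_0+\eta J$, with $J$ of order $\bar n$.
>
> (3) Compute $\mathcal K_d(A)$ for $d=\min\{\bar n,2^{s+1}\}$ by repeated use of Algorithm 2.
>
> (4) Compute $f(A)$ by (7) and (8), and let $F$ be its leading $n\times n$ block.
>
> (5) Return $\hat P=F$ for the projection, or $\hat D=Y-YF$ for the SVT.

#### 2.3.1 Computing many products with one inversion

A product of $\ell$ matrices of order $a$ is a block of the inverse of a block bidiagonal matrix. Placing $N$ such matrices on a diagonal computes $N$ products with one inversion of order $(\ell+1)aN$. This is too large for our purpose. The next lemma lets different products share rows and columns.

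**Lemma 5.** *Let $N,\ell,a,B$ be positive integers, and let $F_j^{(i)}\in\mathbb R^{a\times a}$ for $1\le i\le N$ and $1\le j\le\ell$. There is a strictly upper triangular matrix $M$ of order at most*

$$(\ell+1)\,a\,\big(N/B+\ell^2B^3\big)$$

*such that every product $F_1^{(i)}\cdots F_\ell^{(i)}$ is a block of $(I-M)^{-1}$. The matrix $M$ is formed by copying the factors into a zero matrix. All positions depend only on $N,\ell,a,B$.*

*Proof.* First let $N=\ell^2B^4$. Consider the group $\Gamma=\mathbb Z_{\ell B}\times\mathbb Z_{\ell B^2}$ and its elements $v_x=(x,x^2)$ for integers $0\le x<B$. Index the $N$ products by the pairs $(\alpha,x)$ with $\alpha\in\Gamma$.

Index the block rows and columns of $M$ by the vertices $(j,\alpha)\in\{0,\dots,\ell\}\times\Gamma$, in order of increasing $j$. Place $F_j^{(\alpha,x)}$ on the edge

$$\big(j-1,\ \alpha+(j-1)v_x\big)\longrightarrow\big(j,\ \alpha+jv_x\big),$$

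that is, in the block with this row and this column. The edge determines $j$, then $v_x$ and $x$, and then $\alpha$. So no two factors share a position. The matrix $M$ is strictly upper triangular and has order $(\ell+1)a\ell^2B^3$.

We have $(I-M)^{-1}=\sum_{i\ge0}M^i$. Its block in row $(0,\alpha)$ and column $(\ell,\alpha+\ell v_x)$ is therefore the sum, over all paths between these vertices, of the ordered product along the path. Such a path has increments $v_{x_1},\dots,v_{x_\ell}$ with

$$\sum_jx_j\equiv\ell x\pmod{\ell B},\qquad \sum_jx_j^2\equiv\ell x^2\pmod{\ell B^2}.$$

In each congruence both sides are nonnegative and smaller than the modulus, so they are equal. It follows that

$$\sum_j(x_j-x)^2=\ell x^2-2x\cdot\ell x+\ell x^2=0.$$

Thus every $x_j$ equals $x$. The path is unique, and the block is $F_1^{(\alpha,x)}\cdots F_\ell^{(\alpha,x)}$.

For general $N$, take the direct sum of $\lceil N/(\ell^2B^4)\rceil$ such matrices and set the unused factors to zero. □

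#### 2.3.2 Computing the Krylov sequence

The Krylov sequence satisfies a linear recurrence with $d$ matrix coefficients of order $n/d$. These coefficients are small enough that Lemma 5 can advance the recurrence a long way in $O(1)$ steps.

**Lemma 6.** *Let $A$ be regular, and let $d$ and $r\ge2$ be powers of two with $r^9\le d$ and $dr\le n$. Then $\mathcal K_{dr}(A)$ can be computed from $\mathcal K_d(A)$ in $O(1)$ steps.*

*Proof.* Put $b=n/d$, $X_j=A^jW_d$ and $K=K_d(A)$. Let $X(z)=\sum_{j\ge0}X_jz^j$, a formal power series.

*The recurrence.* Since $K$ is invertible, there are unique $T_1,\dots,T_d\in\mathbb R^{b\times b}$ with

$$X_d+X_{d-1}T_1+\dots+X_0T_d=0.\tag{4}$$

They are the blocks of $-K^{-1}X_d$, in reverse order. Let $T_0=I$ and $T(z)=\sum_{j=0}^dT_jz^j$. Multiplying (4) on the left by powers of $A$ shows that

$$S(z):=X(z)T(z)$$

is a polynomial of degree less than $d$.

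Let $\mathcal T$ be the $n\times n$ block upper triangular Toeplitz matrix with blocks $T_{j-i}$, $0\le i\le j<d$. The coefficients of $S$ are given by $[S_0,\dots,S_{d-1}]=K\mathcal T$. Block upper triangular Toeplitz matrices multiply as their first block rows do when these are read as polynomials modulo $z^d$. Hence the first block row of $\mathcal T^{-1}$ gives a polynomial $G(z)$ of degree less than $d$ with $TG\equiv I\pmod{z^d}$.

*The longer expansion.* The polynomial $R=I-TG$ is divisible by $z^d$ and has degree less than $2d$. Define

$$H=G\,(I+R+\dots+R^{2r-1}).$$

Then $\deg H<4dr$ and $TH=I-R^{2r}$. Consequently

$$SH=XTH\equiv X\pmod{z^{2dr}}.\tag{5}$$

*Computing $H$.* Let $N=4dr$, and evaluate $T$ and $G$ entrywise at $\zeta=0,1,\dots,N-1$. One use of Lemma 5 gives all the products $T(\zeta)G(\zeta)$, and hence all the $R(\zeta)$. Next, $H(\zeta)$ is the upper right block of

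$$\begin{bmatrix}G(\zeta)&0\\0&I\end{bmatrix}\begin{bmatrix}R(\zeta)&I\\0&I\end{bmatrix}^{2r}.$$

A second use of Lemma 5 gives these $N$ products. In both uses we have $\ell\le2r+1\le3r$ and $a\le2b$, and we take $B=r^2$. The matrix to be inverted has order at most

$$4r\cdot2b\,\Big(\frac{4d}r+9r^8\Big)=32\,db+72\,r^9b\le104\,n.$$

By Lemma 1, each use costs $O(1)$ steps. Entrywise interpolation now gives the coefficients $H_j$ of $H$. Since $r\le d^{1/9}$, evaluation and interpolation take

$$O(b^2N\log^3N)=O\Big(n^2\,\frac{r\log^3(4dr)}d\Big)=O(n^2)$$

scalar operations.

*The new sequence.* We have $W_{dr}=W_dE$, where $E\in\mathbb R^{b\times b/r}$ selects every $r$th column, starting with the first. Put $H_j=0$ for $j<0$. By (5),

$$A^jW_{dr}=\sum_{i=0}^{d-1}S_i\,H_{j-i}E,\qquad0\le j<2dr.\tag{6}$$

The blocks $H_{j-i}E$ form a matrix with $db=n$ rows and $2dr\cdot b/r=2n$ columns, which is assembled by copying. Multiplying it on the left by $[S_0,\dots,S_{d-1}]$ gives $\mathcal K_{dr}(A)$.

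Altogether we used four inversions and three products, all with dimensions $O(n)$, and $O(n^2)$ scalar operations. □

> **Algorithm 2: Extending the Krylov sequence.**
> **Input:** $\mathcal K_d(A)$ and $r$ as in Lemma 6. **Output:** $\mathcal K_{dr}(A)$.
>
> (1) Solve (4) for $T$. Compute $S$ from $K\mathcal T$ and $G$ from $\mathcal T^{-1}$.
>
> (2) Evaluate $T$ and $G$ at $4dr$ points.
>
> (3) Compute the values of $R$, and then those of $H$, by Lemma 5.
>
> (4) Interpolate $H$ and return the blocks (6).

#### 2.3.3 Computing the projection and the SVT

We first treat an arbitrary scalar program.

**Theorem 1.** *Let $A\in\mathbb R^{n\times n}$ be regular. Let $f$ be computed by a program of length $s\ge1$ that is defined at every eigenvalue of $A$. Then $f(A)$ can be computed exactly in*

$$O\big(\min\{\log(s+1),\ \log\log n\}\big)$$

*steps and $O(sn\log^2n)$ further scalar operations.*

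*Proof.* Let $d_*=\min\{n,2^{s+1}\}$. Compute $\mathcal K_d(A)$ for $d=\min\{d_*,2^9\}$ directly, with $O(1)$ products. While $d<d_*$, apply Lemma 6 with

$$r=\min\big\{2^{\lfloor(\log d)/9\rfloor},\ d_*/d\big\}$$

and replace $d$ by $dr$. For an integer $\lambda\ge9$ we have $\lfloor\lambda/9\rfloor\ge\lambda/17$. So each application, except possibly the last, multiplies $\log d$ by at least $18/17$. We reach $d=d_*$ in $O(\log\log d_*)$ steps, which is the stated bound.

Next, run the program on pairs of polynomials that represent numerators and denominators. Start from $(z,1)$ and the constants $(c,1)$. Represent the sum or difference, the product and the quotient of $(p_1,q_1)$ and $(p_2,q_2)$ by

$$(p_1q_2\pm p_2q_1,\ q_1q_2),\qquad(p_1p_2,\ q_1q_2),\qquad(p_1q_2,\ q_1p_2).$$

The largest degree at most doubles in each operation. By induction, no denominator vanishes at an eigenvalue of $A$. The final pair $(p,q)$ therefore has degrees at most $2^s$ and satisfies $f(A)=p(A)q(A)^{-1}$.

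If $2^{s+1}\le n$, all these degrees are less than $d$. Otherwise $d=n$, and solving (4) gives scalars $T_j$. The polynomial $\chi(z)=z^n+T_1z^{n-1}+\dots+T_n$ then satisfies $\chi(A)w_0=0$. Hence $\chi(A)K_n(A)=0$, and so $\chi(A)=0$. In this case we reduce modulo $\chi$ after every polynomial operation, which leaves $p(A)$ and $q(A)$ unchanged. In both cases we obtain $p$ and $q$ of degree less than $d$ with $O(sn\log^2n)$ scalar operations.

Finally, let $K=K_d(A)$. For any polynomial $u(z)=\sum_{j<d}u_jz^j$, the blocks of $u(A)K$ are

$$u(A)A^iW_d=\sum_{j<d}u_j\,A^{i+j}W_d,\qquad0\le i<d.\tag{7}$$

Thus $u(A)K$ is the product of $\mathcal K_d(A)$ with a $2n\times n$ matrix whose nonzero blocks are of the form $u_jI$. We apply this to $p$ and $q$, and obtain

$$f(A)=\big(p(A)K\big)\big(q(A)K\big)^{-1}\tag{8}$$

in $O(1)$ more steps. □

For example, when $Z$ is regular, Theorem 1 produces the $k$th iterate of Cai and Osher in $O(\log(k+1))$ steps. Applying it to the programs of Lemma 3 gives the main result.

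**Theorem 2.** *Let $n\ge4$, $\tau>0$ and $0<\epsilon\le1/16$. Let $Z\in\mathbb R^{n\times n}$ be any symmetric nonnegative definite matrix, and let $Y\in\mathbb R^{m\times n}$ be any matrix. Put $\eta_0=\epsilon\tau/(8n)$ for the projection and $\eta_0=\epsilon\tau^2/(8n)$ for the SVT. In each case, for all but fewer than $4n^2$ values of $\eta\in(0,\eta_0]$, Algorithm 1 does not break down, and its output satisfies*

$$\|\hat P-\mathcal P_\tau(Z)\|_2\le\epsilon\tau,\qquad\text{respectively}\qquad\|\hat D-\mathcal D_\tau(Y)\|_2\le\epsilon\|Y\|_2.$$

*The algorithm uses*

$$O\big(\min\{\log\log\log(1/\epsilon),\ \log\log n\}\big)$$

*steps and $O(n\log^2n\,\log\log(1/\epsilon))$ further scalar operations. The SVT also needs the two products $Y^TY$ and $YF$. All implied constants are absolute. A valid $\eta$ can be chosen in either of two ways.*

- *For any real input, a uniformly random $\eta\in(0,\eta_0]$ is valid with probability one.*
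- *If the entries of $Z$, respectively $Y^TY$, are rational with common denominator $\Delta$, then every $\eta=1/(\nu\Delta)\le\eta_0$ with an integer $\nu\ge2$ is valid. The algorithm is then deterministic.*

*Proof.* We have $\bar n<2n$. By Lemma 4, the matrix $A=A_0+\eta J$ is regular for all but fewer than $4n^2$ values of $\eta$, and the two choices work as stated. The matrix $A$ is positive definite, so by Lemma 3 the program for $f$ is defined at its eigenvalues.

That program has length $s=O(t)=O(\log\log(1/\epsilon))$. By Lemma 1, a step of order $\bar n$ costs $O(1)$ steps of order $n$. Theorem 1 therefore gives $f(A)$ at the stated cost.

It remains to bound the error. The choice of $t$ gives $2\delta\le3\sqrt\delta\le\epsilon/2$, and we have $\|J\|_F\le\sqrt{6\bar n}\le4n$. By Lemma 3 and (3),

$$\|\hat\rho(A)-\rho(A_0)\|_2\le2\delta\tau+4n\eta\le\epsilon\tau$$

for the projection, and

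$$\|\hat\phi(A)-\phi(A_0)\|_2\le3\sqrt\delta+\frac{4n\eta}{2\tau^2}\le\epsilon$$

for the SVT. The leading $n\times n$ blocks of $\rho(A_0)$ and $\phi(A_0)$ are $\rho(Z)$ and $\phi(Y^TY)$, respectively. Both error bounds now follow from (2). □

The further scalar operations fit into a single step whenever $\log\log(1/\epsilon)\le n/\log^2n$. Solving the step count for $\epsilon$ shows that, for absolute constants $c>0$ and $k_0$, a budget of $k\ge k_0$ steps together with this polynomial arithmetic gives

$$\|\hat P-\mathcal P_\tau(Z)\|_2\le\tau\,2^{-2^{2^{ck}}}.\tag{9}$$

## 3 Comparison with Rational Iterations

A *rational iteration with $k$ dense operations* starts from $I$ and $Z$. It forms any number of real linear combinations of the matrices it holds, and at most $k$ products $FG$ or quotients $G^{-1}F$. Its coefficients may depend on $Z$ in any way. This covers the Newton iteration of [7, Theorem 2], its scaled variants, Zolotarev iterations and polynomial filters.

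Let $\mathcal E_N>0$ be the best uniform error in approximating $|x|$ on $[-1,1]$ by a real rational function whose numerator and denominator have degree at most $N$. Stahl [19] proved that $e^{\pi\sqrt N}\mathcal E_N\to8$. The following is a standard consequence.

**Theorem 3.** *There is an absolute constant $c'>0$ with the following property. For every $k$, every $\tau>0$ and all sufficiently large $n$, there is a symmetric nonnegative definite $Z\in\mathbb R^{n\times n}$ on which every rational iteration with $k$ dense operations has error*

$$\|\hat P-\mathcal P_\tau(Z)\|_2\ge c'\tau\exp\big(-\pi\,2^{k/2}\big).$$

*Proof.* Let $N=2^k$. The matrices held by the iteration are rational functions of $Z$ with a common denominator that does not vanish on the spectrum. Initially this denominator and all numerators have degree at most one. A linear combination preserves the degree bound, and a dense operation at most doubles it. So the final bound is $N$.

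We claim that on some grid $\Omega_i=2^{-i}\mathbb Z\cap[-1,1]$, no quotient of polynomials of degree at most $N$ is within $\mathcal E_N/2$ of $|x|$. Otherwise there are pairs $(p_i,q_i)$, each with a coefficient vector of unit norm, such that

$$\big|p_i(x)-|x|\,q_i(x)\big|\le\tfrac12\mathcal E_N\,|q_i(x)|\qquad(x\in\Omega_i).$$

The grids are nested and their union is dense. A subsequence therefore converges to a nonzero pair $(p,q)$ that satisfies this inequality on $[-1,1]$. Then $q\not\equiv0$, and $p/q$ in lowest terms is within $\mathcal E_N/2$ of $|x|$ on the whole interval. This contradicts the definition of $\mathcal E_N$.

Take such a grid, and let $Z$ have the eigenvalues $z=\tau(1+x)$, $x\in\Omega_i$, with any positive multiplicities. If $\hat P=f(Z)$, then $(z+\tau-2f(z))/\tau$ is a quotient of polynomials of degree at most $N$ in $x$. It differs from $|x|$ by $2(\rho(z)-f(z))/\tau$. Hence the error is at least $\tau\mathcal E_N/4$, and Stahl's theorem completes the proof. □

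Rational iterations therefore need $2\log\log(1/\epsilon)-O(1)$ dense operations in the worst case, and none attains the rate (9). Algorithm 1 escapes this bound because its $O(n^2)$ operations rearrange blocks. The matrices that it inverts are not functions of $Z$.

## 4 Conclusion and Discussion

We have shown that SVT can be computed without an SVD, and without a gap assumption, in $O(\min\{\log\log\log(1/\epsilon),\log\log n\})$ steps. This is exponentially fewer than the best rational iteration needs in the worst case. The Krylov sequence computed for one threshold also serves every larger threshold, at the cost of $O(1)$ further steps, the polynomial arithmetic and the product $YF$.

Like [7, Theorem 2], our theorems are statements about exact arithmetic. The constants are large and Krylov matrices can be very ill conditioned, so we claim neither floating-point stability nor a practical speedup. We do not know whether (1) can be attained with numbers of $O(\log(n/\epsilon))$ bits. We also have no lower bound for general algorithms in the step model, so it remains open whether a constant number of steps suffices.
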